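# Linear shape and minimal description of parametric AE-solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the data of a linear system $A(p)x=b(p)$ depend affinely on interval parameters. Existing methods for finding boxes inside its AE-solution sets need the set to have linear shape and to be described explicitly. Only sufficient conditions for linear shape have been available, and finding a minimal description was posed as an open problem. We answer both questions for properties required of all parameter boxes. Disregarding lower-dimensional parts of the solution set, we determine the unique minimal family of characterizing inequalities and give a necessary and sufficient condition for linear shape. Under a full row rank assumption, this condition forces a normal form with only two kinds of blocks, and it can be checked in polynomial time once a point of full rank is given. For square, generically nonsingular systems we obtain a converse to the polyhedrality given by the Oettli–Prager theorem: the solution sets over all regular boxes are finite unions of polyhedra if and only if auxiliary unknowns can remove every parameter dependency.

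*Keywords:* linear equations, dependent interval parameters, AE-solution set, linear shape, explicit description, normal form.
*MSC:* 65G40, 15A06, 52B40

## 1. Introduction

A *box* $\boldsymbol p\subset\mathbb R^K$ is a product of compact intervals with midpoints $p^c_k$ and radii $p_k^\Delta>0$. An index set used as a subscript selects the corresponding entries of a vector or columns of a matrix. We study the systems

$$A(p)x=b(p),\qquad A(p)=A_0+\sum_{k=1}^Kp_kA_k,\qquad b(p)=b_0+\sum_{k=1}^Kp_kb_k,\tag{1}$$

with $A_k\in\mathbb R^{m\times n}$ and $b_k\in\mathbb R^m$ not all zero. A partition $\mathcal A\cup\mathcal E$ of $\{1,\dots,K\}$ determines the parametric AE-solution set [2, 3]

$$\Sigma(\boldsymbol p)=\{x\in\mathbb R^n\mid(\forall p_{\mathcal A}\in\boldsymbol p_{\mathcal A})(\exists p_{\mathcal E}\in\boldsymbol p_{\mathcal E})\ A(p)x=b(p)\}.$$

For $\mathcal A=\emptyset$ this is the united solution set. A set is *polyhedral* if it is a finite union of closed convex polyhedra.

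When the entries of the system vary independently, the united solution set is polyhedral by the theorem of W. Oettli and W. Prager [4]. Dependencies usually produce curved boundaries [5], but not always. E. Popova [6] proved sufficient conditions for a linear boundary. They lead to the representation of A. Neumaier and A. Pownuk [7], in which each parameter appears once in a diagonal matrix. To our knowledge, no necessary and sufficient condition has been given. The question matters because the inner estimation methods of [1, 8] are designed for sets with a linear boundary.

Those methods also need explicit inequalities for the solution set. Fourier–Motzkin elimination supplies them [2, 5], often with many superfluous ones. Shorter lists are known in special cases, notably for symmetric systems, by the work of M. Hladík [9] and G. Mayer [10]. Hladík and Popova [1, Section 5] left open how to find the minimal list in general.

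Lower-dimensional parts of a solution set contain no box, so we use the following form of the notion from [1].

**Definition 1.** The set $\Sigma(\boldsymbol p)$ has *linear shape* if the closure of its interior is polyhedral.

In Section 2 we find the unique minimal family of characterizing inequalities that determines the interior of $\Sigma(\boldsymbol p)$ for all boxes (Theorem 1). In Section 3 we characterize the systems that have linear shape for all boxes (Theorem 2). Our main result, Theorem 3, classifies them under a full row rank assumption: they split into a rank one block and projective blocks. Section 4 treats square systems over boxes on which $A(p)$ is nonsingular, now with lower-dimensional parts included. There, all solution sets are polyhedral exactly when the solution is part of the solution of a system without dependencies (Theorem 4). Section 5 contains examples.

## 2. Minimal Explicit Description

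Put $r_k(x)=A_kx-b_k$, $R(x)=(r_0(x),\dots,r_K(x))$ and $\hat p=(1,p_1,\dots,p_K)^\top$. Then (1) reads $R(x)\hat p=0$. Let $W_x$ be the row space of $R(x)$. For a given box and $w\in\mathbb R^{K+1}$ define

$$\varphi(w)=\sum_{k\in\mathcal E}p_k^\Delta|w_k|-\sum_{k\in\mathcal A}p_k^\Delta|w_k|-|w^\top\hat p^c|.$$

A point $x$ is in $\Sigma(\boldsymbol p)$ exactly when the zonotope $R(x)\hat p^c+\sum_{\mathcal A}[-1,1]p_k^\Delta r_k(x)$ lies in the zonotope $\sum_{\mathcal E}[-1,1]p_k^\Delta r_k(x)$. Comparing support functions gives the known characterization [11, 12]

$$x\in\Sigma(\boldsymbol p)\iff\varphi(w)\ge0\ \text{ for all }w\in W_x.\tag{2}$$

In particular, $\Sigma(\boldsymbol p)$ is closed.

Let $W$ be the row space of $R$ over the field $\mathbb R(x)$ of rational functions.

**Definition 2.** A *characterizing inequality* is an inequality $\varphi(w(x))\ge0$, where $w\in W$ is a polynomial vector. A finite family $\mathcal G$ of such vectors defines the set
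$$D_{\mathcal G}(\boldsymbol p)=\{x\mid\varphi(w(x))\ge0\text{ for all }w\in\mathcal G\}.$$
The family is *complete* if $D_{\mathcal G}(\boldsymbol p)$ and $\Sigma(\boldsymbol p)$ have the same interior for every box $\boldsymbol p$.

The descriptions in [1, (17)] and [10] consist of inequalities of this form. For a complete family the two closed sets contain the same boxes.

### 2.1. Elementary vectors

Let $\rho$ be the rank of $R_{\mathcal E}$ over $\mathbb R(x)$. If $\dim W>\rho$, there is a polynomial vector $y$ with $w=R^\top y\ne0$ and $w_{\mathcal E}=0$. Then $\varphi(w(x))\ge0$ forces $w(x)=0$, so no $\Sigma(\boldsymbol p)$ has interior points. We call the system *solid* if $\dim W=\rho$, and we assume this in Sections 2 and 3. The set

$$Z=\{x\mid\operatorname{rank}R_{\mathcal E}(x)<\rho\}$$

is algebraic and nowhere dense. A vector of $W$, or of $W_x$ with $x\notin Z$, is determined by its entries in $\mathcal E$.

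Following R. T. Rockafellar [13], we call a nonzero vector of one of these spaces *elementary* if its support in $\mathcal E$ is inclusion minimal. Equivalently, it vanishes on $\rho-1$ indices of $\mathcal E$ whose columns are linearly independent. Elementary vectors with the same support in $\mathcal E$ are proportional. For each such support in $W$ we choose a polynomial representative whose entries are coprime, meaning that they have no common factor. These representatives form a finite set $\mathcal V$.

A *basis* is a set $B\subseteq\mathcal E$ of $\rho$ independent columns. For $i\in B$ let $v^i\in\mathcal V$ be the vector vanishing on $B\setminus\{i\}$, and call $v^i_i$ its *pivot entry*. If the submatrix $R_{S,B}$ on a set $S$ of $\rho$ rows is nonsingular, then the rows of

$$T=R_{S,B}^{-1}R_{S,*}\tag{3}$$

are the vectors $v^i/v_i^i$. Since $\det(R_{S,B})\,T$ is polynomial, $v_i^i$ divides $\det R_{S,B}$.

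**Lemma 1.** *Let $x\notin Z$. Then $w(x)\in W_x$ for every polynomial $w\in W$, and every elementary vector of $W_x$ is a multiple of $v(x)$ for some $v\in\mathcal V$.*

*Proof.* An elementary vector $\omega$ of $W_x$ vanishes on $B\setminus\{i\}$ for some $B$, $i$ and $S$ with $R_{S,B}(x)$ nonsingular. The identity $w^\top=w_B^\top T$ can be evaluated at $x$, and it gives $w(x)\in W_x$. In particular $v^i(x)\in W_x$. This vector is nonzero because $v_i^i$ divides $\det R_{S,B}$, so it is proportional to $\omega$. □

Call $x$ *generic* if no nonzero minor of $R$ and no nonzero entry of a vector of $\mathcal V$ vanishes at $x$. At a generic point the vectors $v(x)$, $v\in\mathcal V$, are elementary in $W_x$ and pairwise nonproportional.

### 2.2. The minimal family

The next lemma isolates a single inequality.

**Lemma 2.** *Let $x^*$ be generic, $R(x^*)\hat q=0$ and $v\in\mathcal V$. Let $\mathcal G\subset W$ be a finite family of polynomial vectors such that no $w(x^*)$, $w\in\mathcal G$, is a multiple of $v(x^*)$. Then every neighbourhood of $q$ contains a box for which, at all $x$ near $x^*$,*
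$$\varphi(v(x))=-v(x)^\top\hat q\qquad\text{and}\qquad\varphi(w(x))>0\quad(w\in\mathcal G).$$

*Proof.* Let $s_k=\operatorname{sgn}v_k(x^*)$ and take small $\eta,\theta>0$. For $k\in\mathcal E$ use midpoint $q_k+\eta s_k$ and radius $\eta$. For $k\in\mathcal A$ use midpoint $q_k-\theta s_k$ and radius $\theta$. Near $x^*$,
$$v(x)^\top\hat p^c=v(x)^\top\hat q+\eta\sum_{\mathcal E}|v_k(x)|-\theta\sum_{\mathcal A}|v_k(x)|.$$
This is positive if $\theta/\eta$ is small, which gives the first assertion. For $w\in\mathcal G$ we have $w(x^*)^\top\hat q=0$, whence
$$\varphi(w(x^*))\ge\eta\sum_{k\in\mathcal E,\ s_k=0}|w_k(x^*)|-2\theta\sum_{k\in\mathcal A}|w_k(x^*)|.$$
The first sum is positive because $v(x^*)$ is elementary. So the right-hand side is positive if $\theta/\eta$ is small. □

**Theorem 1.** *Let the system (1) be solid.*

1. *For every box, $\Sigma(\boldsymbol p)\setminus Z=D_{\mathcal V}(\boldsymbol p)\setminus Z$. In particular, $\mathcal V$ is complete.*
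2. *Every complete family contains a nonzero polynomial multiple of each $v\in\mathcal V$.*

*Proof.* 1. Let $x\notin Z$. If $x\in\Sigma(\boldsymbol p)$, then $x\in D_{\mathcal V}(\boldsymbol p)$ by (2) and Lemma 1.

For the converse we use the following result of [13]: every vector of a real subspace is a sum of support-minimal vectors of that subspace whose nonzero entries agree with it in sign. Applied to the coordinates in $\mathcal E$, it writes any $w\in W_x$ as a sum of elementary vectors $\omega^j$ with $|w_k|=\sum_j|\omega_k^j|$ for $k\in\mathcal E$. By the triangle inequality, $\varphi(w)\ge\sum_j\varphi(\omega^j)$. If $x\in D_{\mathcal V}(\boldsymbol p)$, this sum is nonnegative by Lemma 1.

Both sets are closed and $Z$ is nowhere dense, so their interiors coincide.

2. Suppose that $\mathcal G$ contains no such multiple of $v$, and discard its zero vector if present. Choose a generic $x^*$ at which no $w(x^*)$, $w\in\mathcal G$, is a multiple of $v(x^*)$. Since the system is solid, some $q$ satisfies $R(x^*)\hat q=0$. Take the box of Lemma 2 and move one midpoint $p_k^c$ with $s_k\ne0$ slightly in the direction $s_k$. Now $\varphi(v(x^*))<0$, while the inequalities of $\mathcal G$ remain strict. Thus $x^*$ is interior to $D_{\mathcal G}(\boldsymbol p)$ but lies outside $\Sigma(\boldsymbol p)$. □

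For a fixed $x$, part 1 rests on the classical description of the facets of a zonotope [14, Chapter 7]. A related description of the boundary of the united solution set, by images of faces of the box, is given in [15].

**Remark 1.** No elimination is needed to obtain $\mathcal V$. The supports are the cocircuits of the column matroid of the real matrix $R_{\mathcal E}(x)$ at any generic $x$. Given such a rational point, they can be listed in incremental polynomial time [16]. Each vector then follows from (3).

**Remark 2.** If every equation has its own existential parameter in the right-hand side, then $Z=\emptyset$ and the description is exact. Any system, solid or not, can be given such parameters with the value $[0,0]$. The proof of part 1 allows zero radii, so this yields an exact description of every AE-solution set, possibly with more inequalities.

## 3. Characterization of Linear Shape

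### 3.1. General systems

We say that $v\in\mathcal V$ is *of pencil type* if $v(x)=\gamma(f(x),g(x))$, where $f,g$ are affine functions and the entries of $\gamma$ are coprime binary forms of a common degree.

Fix $v\in\mathcal V$ and write $P_q(x)=v(x)^\top\hat q$. A pair $(x,q)$ with $P_q(x)=0$ is *flat* if the gradient $a=\nabla P_q(x)$ is zero or $P_q$ vanishes on the hyperplane $x+a^\perp$. Equivalently,

$$P_q\big(x+(a^\top h)h'-(a^\top h')h\big)=0\quad\text{for all }h,h'\in\mathbb R^n.\tag{4}$$

Let $M$ be the set of pairs $(x,q)$ with $x$ generic and $R(x)\hat q=0$. By (3) we can solve locally for $q_B$, so the projection of $M$ to $x$ is an open map.

The following lemma is a relative of Bertini's theorem on reducible linear systems [17]. We give a direct proof.

**Lemma 3.** *If all pairs in a nonempty open subset of $M$ are flat, then $v$ is affine or of pencil type.*

*Proof.* Let $\Omega$ be the projection of this subset, and let $x\in\Omega$. The flat pairs $(x,q)$ include an open part of the $(K-\rho)$-dimensional space $\{q\mid R(x)\hat q=0\}$. We may also change the $\rho-1$ coordinates of $q$ that belong to independent columns on which $v$ vanishes, since this does not affect $P_q$. So they include an open part of the hyperplane $\{q\mid v(x)^\top\hat q=0\}$.

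Flatness is invariant under scaling of $\hat q$, and by (4) it is a polynomial condition on $\hat q$. With $v'$ denoting the Jacobian matrix, we conclude that for $x\in\Omega$

$$\lambda^\top v(x)=0,\quad\lambda^\top v'(x)\ne0,\quad\lambda^\top v'(x)h=0\quad\Longrightarrow\quad\lambda^\top v(x+h)=0.\tag{5}$$

Let $\kappa$ be the rank of the matrix $(v,v')$ over $\mathbb R(x)$, and shrink $\Omega$ so that this rank is attained throughout. If $\kappa=1$, the ratios of the entries of $v$ are constant, and so is $v$. Otherwise choose an infinite set $X\subset\Omega$ on which the vectors $v(x)$ are pairwise nonproportional.

*Case $\kappa=2$.* For fixed $x\in X$, the rows $\lambda^\top v'(x)$ with $\lambda\perp v(x)$ span a line, and they are nonzero for a dense set of such $\lambda$. By (5) there is a hyperplane $H_x\ni x$ on which $v$ takes only multiples of $v(x)$. These hyperplanes are distinct, and $v$ vanishes on their pairwise intersections.

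Since the entries of $v$ are coprime, its complex zero set has codimension at least two. It therefore contains only finitely many affine subspaces of codimension two. Hence infinitely many $H_x$ are parallel to a fixed one or meet it in the same subspace. They have equations $f=\tau g$, $\tau\in\mathbb R$, with fixed linearly independent affine functions $f,g$.

Take $f/g$ as the first coordinate after a projective change of variables. The derivatives of the ratios $v_k/v_j$ in the other coordinates vanish on infinitely many hyperplanes, hence identically. So $v$ is proportional to some $\gamma(f,g)$, where the entries of $\gamma$ are coprime binary forms of a common degree. A common factor of the entries of $\gamma(f,g)$ would divide powers of both $f$ and $g$. There is none, so the factor of proportionality is constant and $v$ is of pencil type.

*Case $\kappa\ge3$.* Fix $x\in X$ and let a bar denote the quotient by the line $\mathbb Rv(x)$. The linear map $\overline{v'(x)}$ has rank at least two. Among the $\lambda$ annihilating $v(x)$ and $v'(x)h$, those with $\lambda^\top v'(x)\ne0$ are therefore dense. By (5), $\overline{v(x+h)}$ is a multiple of $\overline{v'(x)}h$. The entries of the latter vector are coprime linear forms in $h$, so
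$$\overline{v(z)}=G_x(z)\,\overline{v'(x)}\,(z-x)$$
for a nonzero polynomial $G_x$.

Let $\pi$ be an irreducible factor of $G_x$. Then $v(z)=\alpha(z)v(x)+\pi(z)w(z)$ with polynomial $\alpha$ and $w$. Modulo $\pi$, every column of $(v,v')$ is a combination of $v(x)$ and $w$. Thus $\pi$ divides all $3\times3$ minors of $(v,v')$. One of these is nonzero, which leaves finitely many possibilities for $\pi$.

The same $\pi$ cannot occur for two points of $X$, because it would then divide $v$. So $G_x$ is constant for all but finitely many $x\in X$. The coefficient vector of any monomial of degree at least two in $v$ is then a multiple of two nonproportional vectors $v(x)$. It is therefore zero, and $v$ is affine. □

**Theorem 2.** *Let the system (1) be solid. Let $O\subseteq\mathbb R^K$ be an open set containing a parameter vector for which (1) has a solution outside $Z$; for example, $O=\mathbb R^K$. The following are equivalent.*

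1. *$\Sigma(\boldsymbol p)$ has linear shape for every box $\boldsymbol p\subset O$.*
2. *$\Sigma(\boldsymbol p)$ has linear shape for every box.*
3. *Every $v\in\mathcal V$ is affine or of pencil type.*

*Proof.* Clearly 2 implies 1.

"1 ⇒ 3." Fix $v$. The pairs $(x,q)\in M$ with $q\in O$ form a nonempty open subset of $M$. Consider such a pair with $\nabla P_q(x)\ne0$. Lemma 2 with $\mathcal G=\mathcal V\setminus\{v\}$ and Theorem 1 give a box in $O$ for which $\Sigma(\boldsymbol p)$ equals $\{P_q\le0\}$ near $x$.

By linear shape, a connected piece of the analytic hypersurface $\{P_q=0\}$ around $x$ is covered by finitely many hyperplanes. It therefore lies in one of them and is open in it. So the pair is flat, and Lemma 3 applies.

"3 ⇒ 2." If $v$ is affine, the set $\{x\mid\varphi(v(x))\ge0\}$ is polyhedral. If $v=\gamma(f,g)$, it is the affine preimage of a closed semialgebraic cone in the plane, and such a cone is polyhedral. Hence $D_{\mathcal V}(\boldsymbol p)$ is polyhedral, and so is the closure of its interior. Theorem 1 finishes the proof. □

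### 3.2. Normal form

Theorem 2 involves all of $\mathcal V$, which may be exponentially large. We now turn it into a condition on $m$ equations.

**Definition 3.** The system (1) is *nondegenerate* if it has a solution pair $(x^*,p^*)$ with $\operatorname{rank}A(p^*)=\operatorname{rank}R_{\mathcal E}(x^*)=m$.

A nondegenerate system is solid, with $\rho=m$. The assumption holds whenever $A(p)$ has rank $m$ throughout some box for which $\Sigma(\boldsymbol p)$ has an interior point. To see this, fix $p_{\mathcal A}$ in that box. The solution pairs $(x,p_{\mathcal E})$ with $\operatorname{rank}A(p)=m$ form a manifold, whose projection to $x$ has a regular point by Sard's theorem. At that point the range of $R_{\mathcal E}(x)$ contains the range of $A(p)$.

**Lemma 4.** *For a nondegenerate system, $W$ contains no nonzero constant vector, and every $v\in\mathcal V$ of pencil type is affine.*

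*Proof.* After a small perturbation of the pair, $x^*$ is generic. Fixing $n-m$ suitable unknowns gives a rational solution $x(p)$ with $x(p^*)=x^*$. By Lemma 1, $w(x(p))^\top\hat p=0$ identically for every polynomial $w\in W$. This excludes nonzero constant vectors.

Let $v=\gamma(f,g)$. Since $v(x^*)\ne0$, we may assume $g(x^*)\ne0$. The polynomial $\gamma(\tau,1)^\top\hat p$ has degree one in $p$ and coprime coefficients in $\mathbb R[\tau]$, so it is irreducible. It has the root $\tau=f(x(p))/g(x(p))$ in $\mathbb R(p)$. By Gauss's lemma its degree in $\tau$ is one. This degree equals the degree of $\gamma$, because the entries of $\gamma$ are coprime. □

Call two systems *equivalent* if they have the same space $W$. By Theorem 1, their solution sets have the same interior for every box.

**Theorem 3.** *For a nondegenerate system the following are equivalent.*

1. *$\Sigma(\boldsymbol p)$ has linear shape for every box.*
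2. *Every $v\in\mathcal V$ is affine.*
3. *The system is equivalent to a system of $m$ equations which splits into blocks with pairwise disjoint sets $\mathcal E_0,\dots,\mathcal E_r$ of existential parameters, as follows. There is a possibly empty **rank one block***
$$\sum_{k\in\mathcal E_0}p_k\,g_k(x)\,u_k+h(x,p_{\mathcal A})=0,\tag{6}$$
*with constant vectors $u_k$, scalar affine functions $g_k$, and $h$ affine in each of its two arguments. The other $r\ge0$ blocks are **projective blocks***
$$t_s(p)\,\ell_s(x)=f_s(x)\,y_s(p),\qquad s=1,\dots,r.\tag{7}$$
*Here $t_s,f_s$ are nonzero scalar affine functions, $\ell_s,y_s$ are affine vector functions, and $t_s,y_s$ depend only on $p_{\mathcal E_s}$ and $p_{\mathcal A}$.*

*If these conditions hold, then for every basis $B$ the equations $v^i(x)^\top\hat p=0$, $i\in B$, have the form described in 3.*

*Proof.* Conditions 1 and 2 are equivalent by Theorem 2 and Lemma 4.

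"3 ⇒ 2." The sets $\mathcal E_s$ are disjoint, so an elementary vector is a combination of the equations of one block. It suffices to show that it has an affine representative. In (6) the multipliers are determined by orthogonality to some of the $u_k$, so they can be taken constant.

Consider a block (7) with $d$ equations. Define a constant matrix $Y$ by $Y\hat p=(y_s(p);t_s(p))$. The map $\eta\mapsto Y^\top\eta$ is a bijection from $(\ell_s;f_s)^\perp\subset\mathbb R(x)^{d+1}$ onto the row space of the block. For an elementary vector, $\eta$ is determined up to a factor by this one affine condition and $d-1$ constant conditions. By Cramer's rule, $\eta$ can be taken affine.

"2 ⇒ 3." Homogenize with an additional variable, so that affine functions become linear forms. The quotient ring modulo a nonzero linear form is again a polynomial ring. Lemma 4 gives:

(N) No nonzero vector of linear forms in $W$ is divisible by a linear form.

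Fix a basis $B$. Suppose that for some $a,a'\in B$ and $j\in\mathcal E$ the forms $v_j^a$ and $v_j^{a'}$ are linearly independent. We show in three steps that the equations $a$ and $a'$ belong to a projective block.

*Step 1: the two rows are parallel modulo their pivot entries.* The quadratic vector $v_j^{a'}v^a-v_j^av^{a'}$ is nonzero and vanishes on the independent set $(B\setminus\{a,a'\})\cup\{j\}$. It is thus elementary, and by condition 2 it is divisible by a linear form $f$:
$$v_j^{a'}v^a\equiv v_j^av^{a'}\pmod f.\tag{8}$$
By (N), neither $v^a$ nor $v^{a'}$ is zero modulo $f$. So if $f$ divided one of $v_j^a,v_j^{a'}$, it would divide both, contrary to their independence. The entries $a$ and $a'$ of (8) now show that both pivot entries are multiples of $f$.

If $v_j^{a'}\equiv\mu v_j^a$ with real $\mu$, then (8) gives $v^{a'}-\mu v^a\equiv0$, contrary to (N). Hence $v_j^a$ and $v_j^{a'}$ are independent modulo $f$. Unique factorization in (8) yields a real vector $t$ with
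$$v^a\equiv v_j^a\,t,\qquad v^{a'}\equiv v_j^{a'}t\pmod f.$$
Here $t_j=1$ and $t_B=0$. Define the real vector space
$$U=\{\ell t-fy\mid\ell\text{ a linear form},\ y\in\mathbb R^{K+1}\}.$$
It contains $v^a$ and $v^{a'}$. It is determined by either of these vectors together with its pivot entry, since $f$ is that entry up to a factor and $t$ is the direction of the vector modulo $f$.

*Step 2: if $v_j^i\ne0$, then $v^i\in U$.* The form $v_j^i$ is independent of $v_j^a$ or of $v_j^{a'}$. Step 1 applied to that pair produces the same space $U$.

Put $J=\{i\in B\mid v^i\in U\}$. For $i\in J$ we have $v^i\equiv v_j^it$, and the pivot entry is a multiple of $f$ because $t_B=0$. So every such $v^i$ determines $U$ in the sense of Step 1. By (N), the forms $v_j^i$, $i\in J$, are linearly independent modulo $f$.

*Step 3: the rows in $J$ share no existential parameter with other rows.* Suppose that $v_k^d\ne0$ and $v_k^e\ne0$ for some $k\in\mathcal E$, $d\in J$ and $e\in B\setminus J$.

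The forms $v_k^d$ and $v_k^e$ are proportional, since otherwise Step 1 would give $v^e\in U$. Also $t_k=0$. Otherwise $v_k^a$ and $v_k^{a'}$ would be independent, and Step 2 for the column $k$ would give $v^e\in U$. Thus all $v_k^i$ with $i\in J\cup\{e\}$ are multiples of $f$. Write $v_k^i=\mu_iv_k^d$ with real $\mu_i$, where $\mu_e\ne0$.

Pass to the basis $B'=(B\setminus\{d\})\cup\{k\}$. Up to real factors, its vectors include $v^d$, now with pivot entry $v_k^d$, and $v^i-\mu_iv^d$ for $i\in(J\cup\{e\})\setminus\{d\}$. For any $i\in J\setminus\{d\}$, the $j$-th entries of $v^d$ and $v^i-\mu_iv^d$ are independent. So Steps 1 and 2 apply to $B'$ and the column $j$. They produce the same $U$, because $v_k^d$ is a multiple of $f$.

By Step 2 for $B$ we have $v_j^e=0$, so $v^e-\mu_ev^d$ has a nonzero $j$-th entry. By Step 2 for $B'$ it lies in $U$. Then $v^e\in U$, a contradiction.

To conclude, join two elements of $B$ if their equations share an existential parameter. All equations of $J$ contain $p_j$, so by Step 3 the set $J$ is a connected component. Its equations have the form (7) by the definition of $U$. Remove all components that arise in this way. In the remaining equations, the coefficients of each existential parameter are proportional to one affine function, which is the form (6). □

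Condition 2 says that the expanded system $U(p)$, $v(p)$ assumed in [1, (16)–(17)] exists. By Theorem 1, the vectors of $\mathcal V$ give the smallest such system that is valid for all boxes.

### 3.3. Polynomial algorithm

**Corollary 1.** *Given a nondegenerate system with rational data and a rational point $x^*$ with $\operatorname{rank}R_{\mathcal E}(x^*)=m$, one can decide the conditions of Theorem 3 in deterministic polynomial time, and compute the normal form if they hold.*

*Proof.* Choose $B$ with $R_B(x^*)$ nonsingular. Differentiating $R_BT=R$ gives the first and second derivatives at $x^*$ of each row $T_i$.

If $v^i$ is affine, scale it so that its pivot entry $f_i$ satisfies $f_i(x^*)=1$. Since $v^i=f_iT_i$, at $x^*$ we have
$$\partial_j\partial_lT_i+(\partial_jf_i)\,\partial_lT_i+(\partial_lf_i)\,\partial_jT_i=0\quad\text{for all }j,l.$$
The first derivatives of $T_i$ do not all vanish at $x^*$, for otherwise $v^i=f_iT_i(x^*)$, contrary to Lemma 4. So this linear system determines $\nabla f_i$ uniquely. We reject if it has no unique solution. Otherwise the only candidate $\tilde v^i$ is the first-order Taylor polynomial of $f_iT_i$.

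The candidates are correct exactly when $R=\sum_{i\in B}r_i(\tilde v^i)^\top/f_i$. Collect the terms with equal denominators. Distinct denominators are coprime, so the identity holds exactly when each collected numerator is divisible by its denominator and the quotients sum to $R$. This involves only polynomials of degree at most two.

Finally, test every connected component from the preceding proof. Either each of its existential columns must have proportional entries, or its rows must be multiples of one constant vector modulo a homogenized pivot entry. Both tests are rank computations. □

### 3.4. A single box

Linear shape for all boxes may look like a strong requirement. In fact, one narrow box in general position already decides it.

**Proposition 1.** *Let the system be nondegenerate. The set $\{(x,q)\in M\mid\operatorname{rank}A(q)=m\}$ has a dense open subset of pairs $(x^*,p^*)$ with the following property. Let $\boldsymbol p$ have midpoint $p^*$, radii $\varepsilon$ in $\mathcal E$ and radii $\varepsilon^2$ in $\mathcal A$, with $\varepsilon$ sufficiently small. Then no inequality defining $D_{\mathcal V}(\boldsymbol p)$ is redundant, and $\Sigma(\boldsymbol p)$ has linear shape if and only if the conditions of Theorem 3 hold.*

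*Proof.* If all vectors of $\mathcal V$ are affine, allow every pair. Otherwise fix one that is not, and allow the pairs that are not flat for it. They form an open set by (4), and a dense one by Lemmas 3 and 4.

For any $v\in\mathcal V$ put $s_k=\operatorname{sgn}v_k(x^*)$, solve $A(p^*)h=\sum_{\mathcal E}s_kr_k(x^*)$, and let $x_\mu=x^*+\varepsilon\mu h$. Every $w\in\mathcal V$ equals $R^\top y$ with $y$ smooth near $x^*$, so $w(x)^\top\hat p^*=y(x)^\top A(p^*)(x-x^*)$. Hence, uniformly in $\mu\in[0,2]$,
$$\frac{\varphi(w(x_\mu))}{\varepsilon}\longrightarrow\sum_{\mathcal E}|w_k(x^*)|-\mu\Big|\sum_{\mathcal E}s_kw_k(x^*)\Big|\qquad(\varepsilon\to0).$$
Near $\mu=1$ the limit is positive for $w\ne v$ and changes sign for $w=v$. So the inequality of $v$ is not redundant, and at some $x_\mu$ it is the only active one.

Near that point $\Sigma(\boldsymbol p)=\{P_q\le0\}$ for some $q\in\boldsymbol p$. If $\Sigma(\boldsymbol p)$ has linear shape, then $(x_\mu,q)$ is flat, as in the proof of Theorem 2. For the fixed non-affine vector this is impossible when $\varepsilon$ is small, because $(x_\mu,q)\to(x^*,p^*)$. □

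**Remark 3.** For an arbitrary system and one arbitrary box, deciding linear shape is co-NP-hard. Given a nonzero integer vector $a$, put $\delta=1/(3\|a\|_1)$ and consider the interval equations
$$[-1,1]z_i=1,\qquad z_i=[-1-\delta,1+\delta],\qquad a^\top z=[-\tfrac13,\tfrac13].$$
Their united solution set has interior points if $a^\top s=0$ for some sign vector $s$, and is empty otherwise. Append $x_1=p_1$ and $x_2=p_1x_1+p_2$ with $p_1,p_2\in[0,1]$, which describe a parabolic strip. The combined system has linear shape exactly when this instance of Partition has no solution.

## 4. Square Systems

Let $m=n$ and $\det A(p)\not\equiv0$, and put $x(p)=A(p)^{-1}b(p)$. A box is *regular* if $A(p)$ is nonsingular on it. In this section $\partial_i=\partial/\partial p_i$. We do not assume that the system is solid, so the solution sets may have any dimension.

**Theorem 4.** *For such a system the following are equivalent.*

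(a) *There is a regular box all of whose subboxes have polyhedral united solution sets.*

(b) *$\Sigma(\boldsymbol p)$ is polyhedral for every regular box and every partition $\mathcal A\cup\mathcal E$.*

(c) *For all $i,j$, including $i=j$, the vector $\partial_i\partial_jx$ is a linear combination of $\partial_ix$ and $\partial_jx$ over $\mathbb R(p)$.*

(d) *There is a square system $\tilde A(p)z=\tilde b$ with $\det\tilde A(p)\not\equiv0$ whose solution $z(p)$ contains $x(p)$ as a subvector, and which has no dependencies: $\tilde b$ is constant, each entry of $\tilde A(p)$ is a constant or a single parameter, and no parameter occurs twice.*

*In* (d), *at most $2n+2K$ unknowns are needed.*

*Proof.* Let $\nu$ be the generic rank of the Jacobian of $x(p)$. The case $\nu=0$ is trivial. Let $\mathcal L$ be the affine hull of the image of $x(p)$. It is also the affine hull of the image of any nonempty open set. Parametrize it by $x=x^0+L\xi$, where $\xi$ is a subvector of $x$. Substituting this in (1), with all parameters existential, gives the *restricted system*, which has the solution $\xi(p)$.

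Suppose for the moment that $\dim\mathcal L=\nu$. Then $\xi(p)$ is a submersion on a dense open set. We have
$$r_k(x(p))=-A(p)L\,\partial_k\xi(p)\qquad(k\ge1),$$
and $r_0(x(p))$ is a combination of these columns. So the restricted system is solid, with $\rho=\nu$. At a submersion point choose $\nu$ independent rows of $A(p)L$. The corresponding equations form an equivalent nondegenerate square system. Hence Lemma 4 and Theorem 3 apply to the elementary vectors of the restricted system.

We use the auxiliary statement

(e) $\dim\mathcal L=\nu$, and the elementary vectors $v\in\mathcal V$ of the restricted system are affine.

"(a) ⇒ (e)." The image of the box is polyhedral and has dimension $\nu$, so it lies in finitely many affine subspaces of dimension $\nu$. A box cannot be covered by finitely many proper algebraic sets. Thus the image lies in one of these subspaces, and $\dim\mathcal L=\nu$. Apply Theorem 2 to the restricted system, with $O$ the interior of the box, and then Lemma 4.

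"(e) ⇒ (d)." The normal form of Theorem 3 arises from the square subsystem above by multiplication with an invertible matrix over $\mathbb R(\xi)$. So it is solved by $\xi(p)$. Differentiating in $\xi$ at this solution shows that its matrix is nonsingular for generic $p$.

Replace each projective block by
$$\ell_s(\xi)=\zeta_s\,y_s(p),\qquad f_s(\xi)=\zeta_s\,t_s(p),$$
with one new unknown $\zeta_s$. This changes nothing when $t_s(p)\ne0$. Now each parameter enters only through one product $p_kg_k$, where $g_k$ is an affine function of the unknowns. Introduce unknowns $\alpha_k,\beta_k$ and equations $\alpha_k=g_k$, $p_k\alpha_k-\beta_k=0$, and replace the product by $\beta_k$ everywhere else. Adding the $n-\nu$ equations of $\mathcal L$ gives (d), with at most $n+r+2K$ unknowns, where $r\le n$.

"(d) ⇒ (c)." Differentiation gives
$$\tilde A\,\partial_iz=-\tilde A_iz,\qquad\tilde A\,\partial_i\partial_jz=-\tilde A_i\partial_jz-\tilde A_j\partial_iz.$$
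If $\partial_iz$ or $\partial_jz$ vanishes identically, so does $\partial_i\partial_jz$. Otherwise $\tilde A\partial_iz$ and $\tilde A\partial_jz$ span the one-dimensional ranges of $\tilde A_i$ and $\tilde A_j$. Thus (c) holds for $z$, and it passes to subvectors.

"(c) ⇒ (e)." Let $I\subseteq\{1,\dots,K\}$. Near a generic parameter vector $q$, the span of the vectors $\partial_ix$, $i\in I$, has constant dimension. By (c) it is closed under $\partial_j$ for $j\in I$, so it stays constant when only $p_I$ varies. These variations therefore fill an open piece of an affine subspace with that direction space.

Taking $I=\{1,\dots,K\}$ gives $\dim\mathcal L=\nu$. Next let $v$ be an elementary vector of the restricted system, vanishing on $\nu-1$ independent columns $I$. When only $p_I$ varies, $P_q(\xi(p))=v(\xi(p))^\top\hat p=0$, and $\xi(p)$ fills a piece of a hyperplane. So the pairs $(\xi(q),q)$ are flat for an open set of $q$. They form an open subset of $M$, and Lemmas 3 and 4 give (e).

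"(e) ⇒ (a)." For any regular box, the compact set $\xi(\boldsymbol p)$ is the closure of its interior, since submersion points are dense. By Theorem 2 it is polyhedral. Thus (a), (c), (d) and (e) are equivalent, and they imply that the united solution set of every regular box is polyhedral.

Clearly (b) implies (a). For "(c) ⇒ (b)", note that (c) is equivalent to the identities
$$\partial_i^2x\wedge\partial_ix=0,\qquad\partial_i\partial_jx\wedge\partial_ix\wedge\partial_jx=0\qquad\text{for all }i,j.\tag{9}$$
The only case that needs comment is $\partial_jx=\mu\,\partial_ix\ne0$. Then $\partial_i\partial_jx=(\partial_i\mu)\partial_ix+\mu\,\partial_i^2x$, which is a multiple of $\partial_ix$ by the first identity.

The identities (9) survive fixing $p_{\mathcal A}$ at a vertex of $\boldsymbol p_{\mathcal A}$. So each vertex gives a system with a polyhedral united solution set. For a fixed $x$, the vectors $p_{\mathcal A}$ that admit a suitable $p_{\mathcal E}\in\boldsymbol p_{\mathcal E}$ form a convex set. Hence $\Sigma(\boldsymbol p)$ is the intersection of these finitely many polyhedral sets. □

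On a box that is regular for both systems, (d) exhibits the united solution set as a coordinate projection of an ordinary Oettli–Prager set.

**Remark 4.** In terms of the data, (c) reads
$$A_iA(p)^{-1}r_j+A_jA(p)^{-1}r_i\in\operatorname{span}\{r_i,r_j\},\qquad r_k=r_k(x(p)).$$
It concerns only two parameters at a time, and (9) can be tested by evaluation at a random $p$. In the language of differential geometry, $x(p)$ is a conjugate net [18] with straight coordinate lines.

## 5. Examples

**Example 1.** Consider the system
$$(p_1+p_2+p_3)\begin{pmatrix}x_1\\x_2\end{pmatrix}=\begin{pmatrix}p_1\\p_2\end{pmatrix},\qquad\mathcal A=\emptyset.$$
Each of $A_1,A_2,A_3$ has rank two, yet the system is a projective block and has linear shape. With $x_3=1-x_1-x_2$, its elementary vectors correspond to the three equations $p_ix_j-p_jx_i=0$, $i<j$. For the basis $\{1,2\}$ the coefficients of $p_3$ are $-x_1$ and $-x_2$, which are not proportional. So the system is not equivalent to a rank one block, and the projective blocks in Theorem 3 cannot be omitted.

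**Example 2.** The overdetermined system $x=p_1$, $p_1x=p_2$, with $\mathcal A=\emptyset$, has one unknown and hence linear shape. It has the elementary vector corresponding to $p_2-x^2=0$. So vectors of pencil type are needed in Theorem 2, and nondegeneracy is needed in Theorem 3.

**Example 3.** For the symmetric solution set, the parameters are $a_{ij}=a_{ji}$ and $b_i$, all existential. Here $Z=\emptyset$. With $e_i$ the unit vectors, the columns of $R_{\mathcal E}$ are $-e_i$, $x_ie_i$ and $x_je_i+x_ie_j$. Write the multipliers of the equations as $\sigma_ix_i$. Annihilating a column then means $\sigma_i=0$ or $\sigma_i+\sigma_j=0$.

These conditions determine $\sigma$ up to a factor in exactly two cases: $\sigma$ is a multiple of a unit vector, or a multiple of a vector in $\{0,\pm1\}^n$ containing both signs. Hence
$$|\mathcal V|=n+\tfrac12\,(3^n-2^{n+1}+1).$$
This recovers the description of Mayer [10]. By Theorem 1, no complete family is shorter.

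**Example 4** ([1, Example 6]). In this resistive network with $n=5$, the columns of the nine conductances $g_k$ are $x_ie_i$ and $(x_i-x_{i+1})(e_i-e_{i+1})$. The system is a rank one block. Its elementary vectors are the 15 sums of consecutive equations.

The expanded system printed in [1] also has 15 rows. However, its rows 11, 14 and 15 use the multipliers $(-1,-1,-1,1,0)$, $(0,-1,-1,-1,1)$ and $(1,1,1,-1,1)$. By Theorem 1 they must be replaced by $(1,1,1,1,0)$, $(0,1,1,1,1)$ and $(1,1,1,1,1)$.

The difference is visible on the box $[0.99,1.01]^9$ used there. Let $x$ be the solution for $g_1=\dots=g_5=0.9899$ and $g_6=\dots=g_9=1$. Then $x>0$, $\sum x_i<21$ and $|x_i-x_{i+1}|>1$. For multipliers $y\in\{0,\pm1\}^5$,
$$\varphi(R(x)^\top y)=0.01\sum|y_i|x_i+0.01\sum|y_i-y_{i+1}|\,|x_i-x_{i+1}|-0.0101\,|y^\top x|.$$
This is positive whenever the entries of $y$ are not all equal, and negative for $y=(1,\dots,1)$. So $x$ satisfies all the printed inequalities but is not in the solution set.

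## 6. Conclusion

The elementary vectors of the residual matrix give the unique minimal family of characterizing inequalities that determines the interior of a parametric AE-solution set for all boxes. They also decide whether the shape is linear for all boxes. For nondegenerate systems, linear shape has only two sources, rank one blocks and projective blocks. For square, generically nonsingular systems, all solution sets over regular boxes are polyhedral exactly when auxiliary unknowns remove the dependencies.

These results identify the nondegenerate systems to which the linear programming methods of [1] apply for every box, and they supply the shortest description for those methods. That description can still be exponentially long. For systems that are not nondegenerate, such as overdetermined ones, Theorem 2 gives a criterion, but we have not obtained a normal form or a polynomial test.

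## References

[1] M. Hladík, E. D. Popova, Maximal inner boxes in parametric AE-solution sets with linear shape, Appl. Math. Comput. 270 (2015) 606–619.

[2] E. D. Popova, Explicit description of AE solution sets for parametric linear systems, SIAM J. Matrix Anal. Appl. 33 (2012) 1172–1189.

[3] S. P. Shary, A new technique in systems analysis under interval uncertainty and ambiguity, Reliab. Comput. 8 (2002) 321–418.

[4] W. Oettli, W. Prager, Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, Numer. Math. 6 (1964) 405–409.

[5] G. Alefeld, V. Kreinovich, G. Mayer, On the solution sets of particular classes of linear interval systems, J. Comput. Appl. Math. 152 (2003) 1–15.

[6] E. D. Popova, Improved enclosure for some parametric solution sets with linear shape, Comput. Math. Appl. 68 (2014) 994–1005.

[7] A. Neumaier, A. Pownuk, Linear systems with large uncertainties, with applications to truss structures, Reliab. Comput. 13 (2007) 149–172.

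[8] E. D. Popova, Inner estimation of linear parametric AE-solution sets, C. R. Acad. Bulg. Sci. 67 (2014) 13–20.

[9] M. Hladík, Description of symmetric and skew-symmetric solution set, SIAM J. Matrix Anal. Appl. 30 (2008) 509–521.

[10] G. Mayer, An Oettli–Prager-like theorem for the symmetric solution set and for related solution sets, SIAM J. Matrix Anal. Appl. 33 (2012) 979–999.

[11] M. Hladík, Enclosures for the solution set of parametric interval linear systems, Int. J. Appl. Math. Comput. Sci. 22 (2012) 561–574.

[12] E. D. Popova, Solvability of parametric interval linear systems of equations and inequalities, SIAM J. Matrix Anal. Appl. 36 (2015) 615–633.

[13] R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: Combinatorial Mathematics and Its Applications, Univ. North Carolina Press, 1969, 104–127.

[14] G. M. Ziegler, Lectures on Polytopes, Springer, New York, 1995.

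[15] E. D. Popova, W. Krämer, Visualizing parametric solution sets, BIT Numer. Math. 48 (2008) 95–115.

[16] L. Khachiyan, E. Boros, K. Elbassioni, V. Gurvich, K. Makino, On the complexity of some enumeration problems for matroids, SIAM J. Discrete Math. 19 (2005) 966–984.

[17] S. L. Kleiman, Bertini and his two fundamental theorems, Rend. Circ. Mat. Palermo (2) Suppl. 55 (1998) 9–37.

[18] A. I. Bobenko, Yu. B. Suris, Discrete differential geometry. Consistency as integrability, arXiv:math/0504358.
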